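# A short proof of the convergence rate for varying-coefficient additive models with longitudinal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhong and Wang (2020) showed, by empirical process techniques, that the spline least squares estimator of a varying-coefficient additive model converges at a one-dimensional rate. A short and self-contained proof of their theorem is given under the same assumptions. These are a bounded number of measurements per subject, a design density bounded above and below, sub-Gaussian noise, and quasi-uniform spline spaces with vanishing approximation error whose knot numbers satisfy $K_AK_C\log(K_AK_C)=o(n)$. The proof writes the estimation error as a sum of a fixed number of orthogonal products of univariate splines. It uses no covering numbers, chaining, peeling or preliminary consistency result. When no additive component is zero, it is also shown that finite noise variance can replace the sub-Gaussian assumption.

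*Keywords:* Additive model; B-splines; Least squares; Longitudinal data; Rate of convergence; Varying-coefficient model

## 1. Introduction

Regression models for longitudinal data must describe how covariate effects change over time without requiring high-dimensional smoothing. The varying-coefficient additive model (VCAM) does so by making each effect the product of a function of time and a function of one covariate. It was introduced by Zhang and Wang (2015) for densely observed responses, and was extended to sparse responses and time-dependent covariates by Zhang et al. (2020) and Hu et al. (2021).

With time and all covariates scaled to $[0,1]$, the regression function of the VCAM is

$$
m(t,\mathbf z)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k),\tag{1}
$$

where the unknown functions are bounded and normalized by

$$
\int_0^1\beta_k(t)\,dt=1,\qquad \int_0^1\phi_k(z)\,dz=0\qquad(k=1,\dots,d).\tag{2}
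$$

Zhang et al. (2020) fit all functions jointly by least squares, using splines with at most $K_C$ interior knots for each $\beta_k$ and at most $K_A$ for each $\phi_k$. Their main result, Theorem 2, states that under the assumptions listed in Appendix A.1 the stochastic part of the $L^2$ error has order $\{(K_A+K_C)/n\}^{1/2}$. The difficulty is that the candidate fits form a non-convex set whose linear span has dimension of order $K_AK_C$, so linear least squares theory gives only $(K_AK_C/n)^{1/2}$.

They describe their proof, which is in an online supplement, as nonparametric M-estimation based on empirical process theory (van der Vaart and Wellner, 1996; van de Geer, 2000). Our comparison rests on that description; we have not consulted the supplement and use nothing from it. We know of no other proof for this estimator. The results of Hu et al. (2021) concern a different, three-step procedure.

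In this article we prove the theorem from one algebraic observation: the difference of two candidate fits is a sum of $2d+1$ *mutually orthogonal* products of univariate splines. The noise therefore has to be controlled only on single products. There it is a bilinear form, and Jensen's inequality bounds its supremum directly. Together with a comparison of the empirical and $L^2$ norms, this reduces the theorem to a quadratic inequality in the error. Every step is proved below from calculus, linear algebra and elementary probability.

The individual tools are not new. Bounding a low-rank error through the operator norm of the noise is standard in matrix regression (e.g., Candès and Plan, 2011; Negahban and Wainwright, 2011); see Law et al. (2021) for rank-constrained least squares. Our norm comparison is the matrix Chernoff argument of Ahlswede and Winter (2002), which was refined by Tropp (2012) and applied to least squares by Cohen et al. (2013). Averaging a bilinear form over Euclidean balls is taken from Zhivotovskiy (2024, Section 2.1), who builds on the PAC-Bayesian method of Catoni and co-authors. Our treatment of finite-variance noise uses the tangent space of the low-rank matrices, familiar from Candès and Recht (2009). The contribution here is the reduction of the VCAM theorem to these elementary steps, and the weaker noise condition when no $\phi_k$ is zero.

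Section 2 defines the estimator, Section 3 states the results, and Section 4 contains closing comments. The assumptions and all proofs are in the appendix.

## 2. Methodology

There are $n$ independent subjects. Subject $i$ is measured a nonrandom number $n_i\ge1$ of times, and $N=\sum_i n_i$. Write $U_{ij}=(T_{ij},\mathbf Z_i(T_{ij}))$ for the time and the covariates at the $j$th measurement. Each $U_{ij}$ is distributed as $(T,\mathbf Z(T))$, and the responses are

$$
Y_{ij}=m(U_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=W_i(T_{ij})+e_{ij}.
$$

The $W_i$ are independent copies of a mean-zero process $W$ with $EW(T)^2<\infty$. The $e_{ij}$ are independent copies of a mean-zero variable $e$ with finite variance. Each of the families $\{W_i\}$ and $\{e_{ij}\}$ is independent of the design $\mathcal D=\{U_{ij}\}$. This is the sampling model of Zhang et al. (2020), where the exogeneity of the noise and the finiteness of $EW(T)^2$ are partly left implicit.

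Let $\mathcal B_k$ $(k=0,\dots,d)$ be the spline space for $\beta_k$, with order $p_{k,C}$ and $K_{k,C}$ interior knots. Let $\mathcal N_k$ $(k=1,\dots,d)$ be the spline space for $\phi_k$, with order $p_{k,A}$ and $K_{k,A}$ interior knots. The knots may differ from one space to another. Put $K_C=\max_kK_{k,C}$, $K_A=\max_kK_{k,A}$ and

$$
\rho_C=\max_{0\le k\le d}\inf_{\alpha\in\mathcal B_k}\|\beta_k-\alpha\|_\infty,\qquad
\rho_A=\max_{1\le k\le d}\inf_{\gamma\in\mathcal N_k}\|\phi_k-\gamma\|_\infty,
$$

$$
r_n=\left(\frac{K_A+K_C}{n}\right)^{1/2}+\rho_A+\rho_C .
$$

Let $\mathcal M$ be the set of functions of the form (1) whose components lie in these spline spaces and satisfy (2). The estimator $\hat m=\hat\beta_0+\sum_k\hat\beta_k\hat\phi_k$ of Zhang et al. (2020) minimizes

$$
Q(f)=\frac1N\sum_{i=1}^n\sum_{j=1}^{n_i}\{Y_{ij}-f(U_{ij})\}^2
$$

over $\mathcal M$. We require only that $\hat m\in\mathcal M$ and

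$$
Q(\hat m)\le\inf_{f\in\mathcal M}Q(f)+r_n^2.\tag{3}
$$

This covers every exact minimizer and avoids the question of whether the infimum is attained.

## 3. Theoretical properties

Let $\|\cdot\|$ denote the $L^2$ norm for Lebesgue measure on the unit cube. Theorems 1 and 2 and their corollaries are the results of Zhang et al. (2020), with the same numbering. We begin with consistency.

**Theorem 1** (*Consistency*). *If Assumptions 1–6 hold and $\rho_A,\rho_C\to0$, then $\|\hat m-m\|=o_p(1)$.*

**Corollary 1** (*Consistency*). *Under the conditions of Theorem 1, $\|\hat\beta_0-\beta_0\|$ and all $\|\hat\phi_k-\phi_k\|$ are $o_p(1)$. So is $\|\hat\beta_k-\beta_k\|$ for each $k\ge1$ with $\|\phi_k\|>0$.*

The condition $\|\phi_k\|>0$ is tacit in the original corollaries, as part of identifiability. It cannot be omitted, because the distribution of the data does not depend on $\beta_k$ when $\phi_k=0$. The main theorem needs no such condition.

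**Theorem 2** (*$L^2$ convergence*). *If Assumptions 1–7 hold and $\rho_A,\rho_C\to0$, then*

$$
\|\hat m-m\|=O_p\left\{\left(\frac{K_A+K_C}{n}\right)^{1/2}+\rho_A+\rho_C\right\}.
$$

**Corollary 2** (*$L^2$ convergence*). *Under the conditions of Theorem 2, $\|\hat\beta_0-\beta_0\|$ and all $\|\hat\phi_k-\phi_k\|$ are $O_p(r_n)$. So is $\|\hat\beta_k-\beta_k\|$ for each $k\ge1$ with $\|\phi_k\|>0$.*

The whole proof of Theorem 2 is in Appendices A.2 and A.3, and it does not use Theorem 1. A small variation removes the sub-Gaussian condition, Assumption 7, whenever the model is identifiable.

**Theorem 3** (*Finite variance*). *If Assumptions 1–6 hold, $\rho_A,\rho_C\to0$, and $\|\phi_k\|>0$ for all $k=1,\dots,d$, then the conclusions of Theorem 2 and Corollary 2 hold.*

## 4. Discussion

The two quantities $K_AK_C$ and $K_A+K_C$ have separate roles in the proof. The product is the order of the dimension of a linear space containing all candidate fits. In Theorem 2 it matters only for the comparison of norms, which explains Assumption 6. The sum is the order of the dimension of a pair of factors, and it determines the rate.

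Splines are used only through their dimensions, the fact that they include the constants, and the sup-norm bound (4) below. Assumption 5 is never used. As in Zhang et al. (2020), the results concern global minimization of $Q$, here up to the tolerance in (3). We make no claim that a particular algorithm attains it.

## Appendix

### A.1. Assumptions

The following are Assumptions 1–7 of Zhang et al. (2020).

**Assumption 1.** $(T,\mathbf Z(T))$ has a density $p$ with $0<m_p\le p\le M_p<\infty$ on $[0,1]^{d+1}$.

**Assumption 2.** There is a constant $M$ with $n_i\le M$ for all $i$.

**Assumption 3.** In each spline space the interior knots are distinct, and the ratio of the longest to the shortest knot interval stays bounded as $n\to\infty$.

**Assumption 4.** The spline orders are at most a constant $p_{AC}$.

**Assumption 5.** The ratios $K_A/\min_kK_{k,A}$ and $K_C/\min_kK_{k,C}$ stay bounded.

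**Assumption 6.** $K_A,K_C\to\infty$ and $K_AK_C\log(K_AK_C)/n\to0$.

**Assumption 7.** There is a constant $L$ such that, for all $q\ge1$, all $t_1,\dots,t_q\in[0,1]$ and all real $b,b_1,\dots,b_q$,

$$
E\exp(be)\le\exp(Lb^2),\qquad E\exp\Big\{\sum_{l=1}^qb_lW(t_l)\Big\}\le\exp\Big(qL\sum_{l=1}^qb_l^2\Big).
$$

### A.2. Two lemmas

Throughout, $n$ is large and $C$ denotes a constant that does not depend on $n$ and may change between occurrences. Define

$$
\|f\|_N^2=\frac1N\sum_{i,j}f(U_{ij})^2,\qquad S(f)=\frac1N\sum_{i,j}\varepsilon_{ij}f(U_{ij}).
$$

Let $\mathcal A_0$ be the space of constants, and let $\mathcal A_k=\{\gamma\in\mathcal N_k:\int\gamma=0\}$ for $k\ge1$. For $\alpha\in\mathcal B_k$ and $\gamma\in\mathcal A_k$, the *product* $\alpha\gamma$ is the function $\alpha(t)\gamma(z_k)$, so that $\|\alpha\gamma\|=\|\alpha\|\|\gamma\|$. Let $\mathcal V_k$ be the span of these products, and let $\mathcal V=\mathcal V_0+\dots+\mathcal V_d$. Then $\mathcal M\subset\mathcal V$ and $D=\dim\mathcal V\le CK_AK_C$. For $l<k$, integration over $z_k$ shows that $\mathcal V_l$ and $\mathcal V_k$ are orthogonal.

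All norms on the polynomials of degree less than $p_{AC}$ are equivalent. By rescaling, such a polynomial satisfies $\sup_If^2\le C|I|^{-1}\int_If^2$ on any interval $I$. By Assumption 3, the knot intervals of $\mathcal B_k$ and $\mathcal N_k$ have lengths at least $1/(CK_C)$ and $1/(CK_A)$, respectively. Hence

$$
\|\alpha\|_\infty^2\le CK_C\|\alpha\|^2\quad(\alpha\in\mathcal B_k),\qquad
\|\gamma\|_\infty^2\le CK_A\|\gamma\|^2\quad(\gamma\in\mathcal A_k).\tag{4}
$$

Applying (4) in $t$ and then in $z_k$ gives $\|f_k\|_\infty^2\le CK_AK_C\|f_k\|^2$ for $f_k\in\mathcal V_k$. Summing the $d+1$ orthogonal components gives

$$
\|f\|_\infty^2\le CK_AK_C\|f\|^2\qquad(f\in\mathcal V).\tag{5}
$$

**Lemma 1.** *Under Assumptions 1–6, the probability of the event*

$$
\Omega_n=\left\{\tfrac12m_p\|f\|^2\le\|f\|_N^2\le2M_p\|f\|^2\ \text{ for all }f\in\mathcal V\right\}
$$

*tends to one.*

**Proof.** We first show that, for symmetric matrices $A$ and $G$ with $0\preceq G\preceq I$ and for real $\theta$,

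$$
\operatorname{tr}\mathrm e^{A+\theta G}\le\operatorname{tr}\mathrm e^{A}+(\mathrm e^\theta-1)\operatorname{tr}(G\mathrm e^A).\tag{6}
$$

Put $H=A+sG$ and $F(s)=\operatorname{tr}\mathrm e^H$. Since $d\mathrm e^H/ds=\int_0^1\mathrm e^{wH}G\mathrm e^{(1-w)H}dw$, we have $F'=\operatorname{tr}(G\mathrm e^H)$. In an orthonormal eigenbasis of $H$, with eigenvalues $\mu_a$, convexity of the exponential gives

$$
F''=\sum_{a,b}G_{ab}^2\int_0^1\mathrm e^{w\mu_a+(1-w)\mu_b}dw
\le\sum_{a,b}G_{ab}^2\,\frac{\mathrm e^{\mu_a}+\mathrm e^{\mu_b}}2
=\operatorname{tr}(G^2\mathrm e^H)\le F'.
$$

Thus $F'(s)\le\mathrm e^sF'(0)$ for $s\ge0$, and the reverse holds for $s\le0$. Integrating from $0$ to $\theta$ yields (6).

Let $\boldsymbol\psi=(\psi_1,\dots,\psi_D)^\top$ be a basis of $\mathcal V$ that is orthonormal with respect to the density $p$, and set

$$
G_i=\frac1R\sum_{j=1}^{n_i}\boldsymbol\psi(U_{ij})\boldsymbol\psi(U_{ij})^\top,\qquad R=CK_AK_C .
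$$

For a large enough constant in $R$, (5) and Assumptions 1 and 2 give $0\preceq G_i\preceq I$. The $G_i$ are independent and $EG_i=(n_i/R)I$. Applying (6) to one subject at a time, with $1+x\le\mathrm e^x$, we obtain

$$
E\operatorname{tr}\exp\Big(\theta\sum_iG_i\Big)\le D\exp\{(\mathrm e^\theta-1)N/R\}.
$$

Markov's inequality with $\theta=1$ and $\theta=-1$ shows that the Gram matrix $\Gamma=(R/N)\sum_iG_i$ satisfies

$$
P\{\lambda_{\max}(\Gamma)>2\}\le D\mathrm e^{-(3-\mathrm e)N/R},\qquad
P\{\lambda_{\min}(\Gamma)<1/2\}\le D\mathrm e^{-(1/2-1/\mathrm e)N/R}.
$$

Both bounds tend to zero by Assumption 6. Outside these two events, $\frac12\int f^2p\le\|f\|_N^2\le2\int f^2p$ for all $f\in\mathcal V$, and Assumption 1 finishes the proof. □

**Lemma 2.** *Let $\xi_k=\sup\{S(\alpha\gamma):\alpha\in\mathcal B_k,\ \gamma\in\mathcal A_k,\ \|\alpha\|\le1,\ \|\gamma\|\le1\}$. Under Assumptions 1–7,*

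$$
\xi=\max_{0\le k\le d}\xi_k=O_p\big[\{(K_A+K_C)/n\}^{1/2}\big].
$$

**Proof.** Condition on a design $\mathcal D$ in $\Omega_n$, and write $E_{\mathcal D}$ for the conditional expectation. Separate the $W_i$ from the $e_{ij}$ by the Cauchy–Schwarz inequality. Independence and Assumptions 2 and 7 then give, for $f\in\mathcal V$ and $\lambda>0$,

$$
E_{\mathcal D}\,\mathrm e^{\lambda S(f)}\le\exp\{2L(M+1)\lambda^2\|f\|_N^2/N\}\le\exp(C\lambda^2\|f\|^2/n).\tag{7}
$$

Fix $k$ and regard $\mathcal B_k$ and $\mathcal A_k$ as Euclidean spaces with norm $\|\cdot\|$. Their dimensions add up to $J\le C(K_A+K_C)$. Let $\mathcal C\subset\mathcal B_k\times\mathcal A_k$ be the product of the two balls of radius 2 centered at zero. For $\|\alpha\|,\|\gamma\|\le1$, let $\mathcal C_{\alpha,\gamma}$ be the product of the unit balls centered at $\alpha$ and $\gamma$. It is contained in $\mathcal C$ and occupies a fraction $2^{-J}$ of its volume.

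By bilinearity, $S(\alpha\gamma)$ is the average of $S(\alpha'\gamma')$ over $(\alpha',\gamma')\in\mathcal C_{\alpha,\gamma}$. Jensen's inequality therefore gives

$$
\mathrm e^{\lambda S(\alpha\gamma)}\le\operatorname*{ave}_{\mathcal C_{\alpha,\gamma}}\mathrm e^{\lambda S(\alpha'\gamma')}\le2^J\operatorname*{ave}_{\mathcal C}\mathrm e^{\lambda S(\alpha'\gamma')}.
$$

The right side does not depend on $(\alpha,\gamma)$, so it also bounds $\mathrm e^{\lambda\xi_k}$. Since $\|\alpha'\gamma'\|\le4$ on $\mathcal C$, (7) yields

$$
\exp(\lambda E_{\mathcal D}\xi_k)\le E_{\mathcal D}\,\mathrm e^{\lambda\xi_k}\le2^J\exp(C\lambda^2/n).
$$

The choice $\lambda=(nJ)^{1/2}$ gives $E_{\mathcal D}\xi_k\le C(J/n)^{1/2}$ on $\Omega_n$. As $\xi_k\ge0$, the claim follows from Markov's inequality and Lemma 1. □

### A.3. Proof of Theorem 2

*Step 1: the least squares inequality.* Take best uniform spline approximations to the $\beta_k$ and $\phi_k$, and add constants to those with $k\ge1$ so that (2) holds. The resulting nonrandom splines satisfy $\|\beta_k^*-\beta_k\|_\infty\le2\rho_C$ and $\|\phi_k^*-\phi_k\|_\infty\le2\rho_A$. Thus $m^*=\beta_0^*+\sum_k\beta_k^*\phi_k^*$ belongs to $\mathcal M$, and $\|m^*-m\|_\infty\le Cr_n$.

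Put $h=\hat m-m^*\in\mathcal V$. Expanding the inequality $Q(\hat m)\le Q(m^*)+r_n^2$ gives

$$
\|h\|_N^2\le2S(h)+2\|m-m^*\|_\infty\|h\|_N+r_n^2\le2S(h)+\tfrac12\|h\|_N^2+Cr_n^2 .
$$

Consequently,

$$
\|h\|^2\le C\{|S(h)|+r_n^2\}\qquad\text{on }\Omega_n.\tag{8}
$$

This step does not use Assumption 7.

*Step 2: orthogonal products.* Write $\hat\phi_k=c_k\phi_k^*+g_k$, where $c_k$ is a scalar and $g_k\in\mathcal A_k$ is orthogonal to $\phi_k^*$. If $\phi_k^*=0$, take $c_k=0$. Then

$$
h=(\hat\beta_0-\beta_0^*)+\sum_{k=1}^d\left\{(c_k\hat\beta_k-\beta_k^*)\phi_k^*+\hat\beta_kg_k\right\}.
$$

The $2d+1$ terms are products. They are mutually orthogonal, because the spaces $\mathcal V_k$ are orthogonal and $g_k\perp\phi_k^*$. Each term $f$ satisfies $|S(f)|\le\xi\|f\|$, so the Cauchy–Schwarz inequality gives

$$
|S(h)|\le(2d+1)^{1/2}\,\xi\,\|h\|.
$$

Now (8) implies $\|h\|\le C(\xi+r_n)$ on $\Omega_n$. By Lemmas 1 and 2, $\|h\|=O_p(r_n)$, and hence $\|\hat m-m\|\le\|h\|+Cr_n=O_p(r_n)$. □

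### A.4. Proofs of the remaining results

We keep the notation of Step 1. Without Assumption 7, a variance calculation takes the place of Lemma 2.

**Lemma 3.** *Let $\mathcal H$ be a nonrandom subspace of $\mathcal V$ on which $\|f\|_\infty^2\le\kappa\|f\|^2$. Under Assumption 2, $\zeta(\mathcal H)=\sup\{|S(f)|:f\in\mathcal H,\ \|f\|\le1\}$ satisfies $E\zeta(\mathcal H)^2\le C\kappa/n$.*

**Proof.** Let $\{f_a\}$ be an orthonormal basis of $\mathcal H$. Then $\zeta(\mathcal H)^2=\sum_aS(f_a)^2$. For each point $u$, the hypothesis applied to $\sum_af_a(u)f_a$ gives $\sum_af_a(u)^2\le\kappa$. The subjects make independent mean-zero contributions to $S(f_a)$, so

$$
E\zeta(\mathcal H)^2=\frac1{N^2}\sum_{a,i}E\Big\{\sum_j\varepsilon_{ij}f_a(U_{ij})\Big\}^2
\le\frac{M\kappa}{N^2}\sum_{i,j}E\varepsilon_{ij}^2\le\frac{C\kappa}n.\qquad\square
$$

**Proof of Theorem 1.** By (5), Lemma 3 and Assumption 6, $\zeta(\mathcal V)=o_p(1)$. By (8), $\|h\|\le C\{\zeta(\mathcal V)+r_n\}$ on $\Omega_n$. Since $r_n\to0$, both $\|h\|$ and $\|\hat m-m\|$ are $o_p(1)$. □

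**Proof of Corollaries 1 and 2.** Put $u_k=\hat\beta_k-\beta_k^*$ and $v_k=\hat\phi_k-\phi_k^*$. The orthogonal components of $h$ in the spaces $\mathcal V_k$ are $u_0$ and $h_k=u_k\hat\phi_k+\beta_k^*v_k$ $(k\ge1)$, so each has norm at most $\|h\|$. By (2), $\int_0^1h_k\,dt=v_k$. Hence

$$
\|u_0\|\le\|h\|,\qquad\|v_k\|\le\|h\|,\qquad
\|u_k\|\|\hat\phi_k\|=\|h_k-\beta_k^*v_k\|\le C\|h\|.\tag{9}
$$

Since $\|h\|=o_p(1)$, the second inequality shows that $\|\hat\phi_k\|\to\|\phi_k\|$ in probability. If $\|\phi_k\|>0$, the third then gives $\|u_k\|\le C\|h\|$ with probability tending to one. Adding the approximation errors, which are at most $2\rho_C$ and $2\rho_A$, proves both corollaries. □

**Proof of Theorem 3.** Expand

$$
h=u_0+\sum_{k=1}^d(u_k\phi_k^*+\beta_k^*v_k)+\sum_{k=1}^du_kv_k .
$$

The terms $u_0$, $u_k\phi_k^*$ and $\beta_k^*v_k$ lie in the nonrandom spaces $\mathcal B_0$, $\phi_k^*\mathcal B_k$ and $\beta_k^*\mathcal A_k$. The functions $\phi_k^*$ and $\beta_k^*$ are uniformly bounded, $\|\phi_k^*\|\to\|\phi_k\|>0$, and $\|\beta_k^*\|\ge1$ by (2). By (4), Lemma 3 therefore applies to each of these spaces with $\kappa=C(K_A+K_C)$.

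The remaining terms $u_kv_k$ lie in $\mathcal V$, and $\zeta(\mathcal V)=o_p(1)$. By (9) and the argument following it, all $\|u_k\|$ and $\|v_k\|$ are at most $C\|h\|$ with probability tending to one. On that event $\|u_kv_k\|\le C\|h\|^2$, and so

$$
|S(h)|\le O_p(r_n)\|h\|+o_p(1)\|h\|^2 .
$$

Substituting this in (8) and absorbing the last term into the left side gives $\|h\|=O_p(r_n)$. The rates for $\hat m$ and its components follow as before. □
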